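# A Short Proof of the Ortega–Rheinboldt Theorem on Monotone Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ map an order interval $[x_0,y_0]\subset R^n$ into $R^n$, with $Fx_0\le 0\le Fy_0$ and $Fy-Fx\le A(y)(y-x)$ for $x\le y$. Ortega and Rheinboldt showed that if each $B_k$ is a nonnegative subinverse of $A(y_k)$, then the iterates $y_{k+1}=y_k-B_kFy_k$ decrease to a limit lying above every zero of $F$ in the interval. The limit is itself a zero if $F$ is continuous there and $\liminf B_k$ dominates a nonsingular nonnegative matrix. We prove this theorem in full by a single induction, which bounds the step directly and needs no comparison inequality for the iteration function. The induction does not use the linearity of $A(y_k)$ or $B_k$.

## 1. Introduction

In 1966 Ortega and Rheinboldt [5, Theorem 4.1] gave a convergence theorem for the processes

$$y_{k+1}=y_k-B_kFy_k,\qquad k=0,1,\ldots, \tag{1.1}$$

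which covers monotone iterations studied by Kantorovich [4] and by Greenspan and Parter [3]. Its origins lie in the work of Baluev [2] and Slugin [9] on Chaplygin's method. Later results of the same kind include those of Schneider [8] on regula falsi methods and of Potra and Rheinboldt [7] on Newton's method.

The simplest proofs known to us are the original one and its textbook version [6, Section 13.2], which we cite from memory. They turn on the comparison inequality

$$x-B_kFx\le y_{k+1},\qquad x_0\le x\le y_k, \tag{1.2}$$

obtained by expanding the left side about $y_k$ and regrouping the terms around $I-B_kA(y_k)$. This inequality is applied to $x_0$ in one induction, which bounds the iterates, and to a solution in a second, which gives maximality.

In this paper we dispense with both (1.2) and the second induction. If $Fz\le0$, the term $Fz$ can be discarded *before* $B_k$ is applied. One multiplication then shows that the step $B_kFy_k$ lies between $0$ and $y_k-z$. This single estimate gives monotonicity, boundedness and maximality together.

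The original proof is already short, so the saving is modest, and the remaining ingredients are not new. The estimate (2.6) below is that of [5]. The final passage to the limit, which avoids the lower limits of products used in [5], adapts the argument we recall from [6]. Trapping iterates above a subsolution is a classical device (see, e.g., [4]).

Section 2 contains the theorem and its complete proof. Section 3, which the proof does not need, shows that the induction works in a setting where (1.2) is false, and that neither of the two subinverse inequalities can be omitted.

## 2. The Convergence Theorem

Inequalities and lower limits of vectors and matrices are understood entrywise. We put $[x,y]=\{z\in R^n \mid x\le z\le y\}$, and write $y_k\downarrow y^*$ if the sequence is nonincreasing with limit $y^*$.

**Definition 2.1** ([5]): An $n\times n$ matrix $B$ is a *subinverse* of the $n\times n$ matrix $A$ if $BA\le I$ and $AB\le I$.

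**Theorem 2.1** (Ortega and Rheinboldt): Let $F:D\subset R^n\to R^n$, where

$$x_0\le y_0,\qquad [x_0,y_0]\subset D,\qquad Fx_0\le0\le Fy_0, \tag{2.1}$$

and let $n\times n$ matrices $A(y)$, $y\in[x_0,y_0]$, satisfy

$$Fy-Fx\le A(y)(y-x),\qquad x_0\le x\le y\le y_0. \tag{2.2}$$

At each step of (1.1), choose any nonnegative subinverse $B_k$ of $A(y_k)$. Then:

(a) The iterates are well-defined, $y_k\downarrow y^*\in[x_0,y_0]$, and every zero of $F$ in $[x_0,y_0]$ lies in $[x_0,y^*]$.

(b) If, in addition, $F$ is continuous at $y^*$ and

$$\liminf_{k\to\infty}B_k\ge B\ge0 \tag{2.3}$$

for some nonsingular matrix $B$, then $Fy^*=0$.

**Proof:** Let $z$ be any point of $[x_0,y_0]$ with $Fz\le0$. Such points include $x_0$ and every zero of $F$ in the interval. Suppose that

$$z\le y_k\le y_0,\qquad Fy_k\ge0, \tag{2.4}$$

as is true for $k=0$, and write $A_k=A(y_k)$. By (2.2) we have $0\le Fy_k\le Fy_k-Fz\le A_k(y_k-z)$. Applying $B_k\ge0$ gives

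$$0\le B_kFy_k\le B_kA_k(y_k-z)\le y_k-z, \tag{2.5}$$

that is, $z\le y_{k+1}\le y_k$. Hence (2.2) applies to $y_{k+1}$ and $y_k$, and

$$Fy_k-Fy_{k+1}\le A_kB_kFy_k\le Fy_k, \tag{2.6}$$

that is, $Fy_{k+1}\ge0$. By induction, (2.4) holds for all $k$. The iterates therefore decrease to a limit $y^*$ which lies above every such $z$. This proves (a).

Under (2.3) we have $B_k\ge\frac12B$ for all large $k$ (at the zero entries of $B$, because $B_k\ge0$). For these $k$,

$$0\le BFy_k\le 2B_kFy_k=2(y_k-y_{k+1})\to0 .$$

Since $B$ is nonsingular, $Fy_k\to0$, and continuity gives $Fy^*=0$. ∎

## 3. Remarks on the Hypotheses

The derivation of (1.2) splits $B_k(Fy_k-Fx)$ into two terms, and so depends on the additivity of $B_k$. The induction above uses only that $B_k$ preserves order. Part (a) therefore extends to nonlinear mappings at no cost. Nonlinear iteration functions and splittings have been studied by Alefeld and Volkmann [1], and we claim no priority for the extension itself.

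**Corollary 3.1:** Assume (2.1). Whenever $y_k\in[x_0,y_0]$, let $A_k,B_k:R^n\to R^n$ be mappings, not necessarily linear, such that

(i) $B_k(0)\ge0$, and $u\le v$ implies $B_k(u)\le B_k(v)$;

(ii) $B_k(A_k(u))\le u$ and $A_k(B_k(u))\le u$ for all $u\ge0$;

(iii) $Fy_k-Fx\le A_k(y_k-x)$ for $x_0\le x\le y_k$.

Then conclusion (a) of Theorem 2.1 holds for the iterates $y_{k+1}=y_k-B_k(Fy_k)$.

**Proof:** Repeat the proof of (a), with (iii) in place of (2.2). The first two inequalities of (2.5) follow from (i). The last inequalities of (2.5) and (2.6) are (ii) with $u=y_k-z$ and $u=Fy_k$, respectively. ∎

In this setting (1.2) may fail. Take $n=1$, $Fx=x$, $[x_0,y_0]=[0,1]$, and

$$A_k(u)=(\operatorname{sgn}u)\sqrt{|u|},\qquad B_k(u)=u|u| .$$

These mappings are increasing and inverse to each other, and $u\le\sqrt u$ on $[0,1]$, so (i)–(iii) hold. Here $y_1=0$, whereas $x-B_0(Fx)=\frac14$ at $x=\frac12$. Thus the proof in Section 2 does not establish (1.2) in disguise.

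Finally, the induction step uses each inequality of Definition 2.1 exactly once: $B_kA_k\le I$ in (2.5), and $A_kB_k\le I$ in (2.6). Any proof must use both, as the following examples show. In each of them $Fx=Ax$, $A(y)\equiv A$, $x_0=0$ and $B_k\ge0$, and (2.1)–(2.3) hold.

First, let

$$A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad B_k\equiv\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad y_0=\begin{pmatrix}1\\0\end{pmatrix}.$$

Then $AB_k\le I$ for all $k$, but $y_1=(0,-1)^T$ lies outside $[x_0,y_0]$.

Second, let

$$A=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad B_0=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad B_k=I\ \ (k\ge1),\qquad y_0=\begin{pmatrix}1\\1\end{pmatrix}.$$

Then $B_kA\le I$ for all $k$, but $y_1=(0,1)^T$ and $y_2=(1,0)^T$, so the sequence is not monotone.

## References

[1] G. Alefeld and P. Volkmann, Regular splittings and monotone iteration functions, Numer. Math., 46 (1985), pp. 213–228.

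[2] A. Baluev, On the method of Chaplygin, Dokl. Akad. Nauk SSSR, 83 (1952), pp. 781–784.

[3] D. Greenspan and S. Parter, Mildly nonlinear elliptic partial differential equations and their numerical solution II, Numer. Math., 7 (1965), pp. 129–147.

[4] L. Kantorovich, The method of successive approximations for functional equations, Acta Math., 71 (1939), pp. 63–97.

[5] J. Ortega and W. Rheinboldt, Monotone iterations for nonlinear equations with application to Gauss-Seidel methods, Technical Report TR-66-32, Computer Science Center, University of Maryland, July 1966.

[6] J. Ortega and W. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[7] F. Potra and W. Rheinboldt, On the monotone convergence of Newton's method, Computing, 36 (1986), pp. 81–90.

[8] N. Schneider, Some remarks about the monotone inclusion for solutions of nonlinear equations by regula-falsi-like methods, Apl. Mat., 28 (1983), pp. 21–31.

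[9] S. Slugin, On the theory of Newton's method and Chaplygin's method, Dokl. Akad. Nauk SSSR, 120 (1958), pp. 472–474.
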